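# A Sharp Threshold for the Generalization of Mini-Batch Adam in Over-parameterized Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In over-parameterized linear regression, adaptive methods differ from gradient descent by a component of the weights that lies outside the span of the data. Existing guarantees show that this component saturates when the step size is small relative to the pre-conditioner. Adam with a small stability constant $\epsilon$ leaves that regime as it approaches an interpolator.

We analyze unmodified mini-batch Adam and RMSProp on $n$ Gaussian examples in dimension $d\gg n^2$, with step size $\eta$ and batch size $b$. Their generalization has a sharp transition at $\eta d=2b\epsilon$. Below it, they converge to an interpolator with the same asymptotic test error as the minimum norm solution. Above it, the training error stays at most $(\eta d)^2$, while the squared norm of the out-of-span component is at least $\eta^2dT$ after $T$ steps, both up to logarithmic factors. The growth lasts for almost $nd$ steps, so the training error can tend to zero while the test error tends to infinity. No noise is injected: the training set is fixed, and only the batches are random.

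## 1 Introduction

When a model has more parameters than examples, the optimizer decides which interpolator is returned. In linear regression, gradient descent (GD) and stochastic gradient descent (SGD) started at zero stay in the span of the data. They return the minimum norm solution, which can fit noise at almost no cost in test error (Bartlett et al., 2020). Training for longer does not change that solution.

Adaptive methods use the update
$$w(t+1)=w(t)-\eta D(t)m(t),\tag{1}$$
where $m(t)$ is an average of recent gradients and $D(t)$ is a diagonal pre-conditioner. This update leaves the span. Wilson et al. (2017) built a classification problem on which leaving it is harmful, and Gunasekar et al. (2018) and Vaswani et al. (2020) studied how the limit depends on the optimizer.

Our starting point is the work of Shah, Basu, Kyrillidis and Sanghavi (2020). They split the iterate into an in-span and an out-of-span component. They conclude that the latter saturates under two hypotheses: the step-size condition $\eta<2/(\lambda_{\max}(D(t))\lambda_{\max}^2(X))$, and a summability condition on the pre-conditioner and the in-span error. They leave the other cases open, noting that successive out-of-span errors might cancel. More recently, Ghane, Akhtiamov and Hassibi (2026) bounded the distance to the GD solution for a memoryless, full-batch form of Adam, also under a step-size condition. Their mini-batch theorem concerns pre-conditioners that preserve the span.

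Near an interpolator, Adam's pre-conditioner approaches $I/\epsilon$, so these step-size conditions fail for small $\epsilon$. Much less is known in that case. Cohen et al. (2022) observed that adaptive methods then train at an edge of stability. Acharya and Dhakal (2026) report diverging weight norms in experiments with tiny $\epsilon$. Dereich, Graeber and Jentzen (2024) prove non-convergence for non-vanishing step sizes, and Li, Wen and Lyu (2025) derive a slow motion of Adam along a manifold of minimizers. These last two results are driven by gradient noise that persists at the minimizers. In our problem, every stochastic gradient vanishes at every minimizer.

We show that the out-of-span errors do not cancel, and that the step-size condition marks a phase transition in the test error.

| | Training error | Out-of-span component |
|---|---|---|
| GD or SGD, stable step size | tends to $0$ | zero |
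| Adam, $\eta d<2b\epsilon$ | tends to $0$ | converges, with squared norm $\tilde O(n^2/d)$ |
| Adam, $\eta d>2b\epsilon$ | $\tilde O((\eta d)^2)$ | squared norm at least $\eta^2dT/\mathrm{polylog}(n)$ |

*Table 1: The regimes. The last two rows are Theorems 1 and 2.*

**Key Contributions.** We locate the transition with its exact constant, which does not depend on the momentum parameters. Above it, we prove that the test error can exceed the training error by a factor of almost $n$. To our knowledge, this is the first proof that the test error of unmodified Adam grows with training time on a typical data set that it already fits.

The residuals do not converge above the threshold, and we have no mixing estimate for them. Two counting arguments take its place. One shows that the residuals keep oscillating. The other shows that they carry too little information to undo the out-of-span error.

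## 2 Problem Setup

**Notation.** Put $J=\lceil\log^2n\rceil$. Constants $c,C>0$ depend only on the quantities fixed in Assumption 1. We write $a\lesssim b$ or $a=\tilde O(b)$ for $|a|\le J^Cb$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. An event holds *with high probability* (w.h.p.) if it fails with probability $o(1)$, and *with overwhelming probability* (w.o.p.) if it fails with negligible probability.

The data matrix $X\in\mathbb R^{n\times d}$ has i.i.d. $\mathcal N(0,1)$ entries and rows $x_i$. The labels are
$$y=Xw^\star+\zeta,\qquad \zeta\sim\mathcal N(0,\sigma^2I),\qquad \|w^\star\|_2^2+\sigma^2=1,$$
with $\zeta$ independent of $X$. The last condition only fixes the scale, and $\sigma=0$ is allowed.

The batches $S_0,S_1,\dots$ are independent, uniformly random lists of $b$ distinct examples. Let $i_t$ be the first entry of $S_t$, and let $g(t)=\frac1b\sum_{i\in S_t}(x_i^\top w(t)-y_i)x_i$. We run (1) from $w(0)=0$ with
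$$m(t)=\frac1{\bar\mu_t}\sum_{k=0}^t\mu_k\,g(t-k),\qquad v(t)=\frac1{\bar\nu_t}\sum_{k=0}^t\nu_k\,g(t-k)^2,\qquad D(t)=\mathrm{diag}\Big(\frac1{\sqrt{v(t)}+\epsilon}\Big).$$
Operations are coordinatewise. The weights $(\mu_k)$ and $(\nu_k)$ are nonnegative and each sum to one. Their partial sums $\bar\mu_t,\bar\nu_t$ are the usual bias corrections, and may also be replaced by $1$.

**Assumption 1.** The weights, the batch size $b$ and an integer $K\ge4$ are fixed as $n\to\infty$. The weights satisfy $\mu_0,\nu_0,\dots,\nu_K>0$, $\sum_k\mu_k^2/\nu_k<\infty$ (with $0/0=0$), and $\nu_k=O(\theta^k)$ for some $\theta\in(0,1)$. Moreover,
$$n^{2+1/K}\le d\le n^K,\qquad n^{-K}\le\eta d\le1,\qquad n^{-K}\le\epsilon\le1 .$$

This covers Adam (Kingma and Ba, 2015) with $0\le\beta_1<\sqrt{\beta_2}<1$, for which $\mu_k=(1-\beta_1)\beta_1^k$ and $\nu_k=(1-\beta_2)\beta_2^k$. It also covers RMSProp, and AdaGrad over a sliding window of more than $K$ steps. The parameter that governs the transition is
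$$\gamma=\frac{\eta d}{b\epsilon}.$$
The Hessian of a batch has largest eigenvalue close to $d/b$. So $\gamma<2$ is the step-size condition of Shah et al., applied to one batch and to the largest possible pre-conditioner.

### 2.1 Performance on Unseen Data

The excess test error is $\mathcal R(w)=\|w-w^\star\|_2^2$. Following Shah et al., write $w=w_{(1)}+w_{(2)}$, where $w_{(1)}$ lies in the row span of $X$ and $w_{(2)}$ is orthogonal to it. The training error depends only on $w_{(1)}$, whereas $\sqrt{\mathcal R(w)}\ge\|w_{(2)}\|_2-1$. The minimum norm solution $w_{\rm mn}$ has norm $O(\sqrt{n/d})$ w.h.p., so $\mathcal R(w_{\rm mn})=\|w^\star\|_2^2+o(1)$.

#### 2.1.1 Column Representation

Let $\langle u,u'\rangle_d=u^\top u'/d$, with norm $\|\cdot\|_d$. Define the update $u(t)=D(t)m(t)$ and the rescaled residual $r(t)=(Xw(t)-y)/(\eta d)$. Then
$$r_i(t+1)=r_i(t)-\langle x_i,u(t)\rangle_d .\tag{2}$$
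The *observation* $\rho(t)\in\mathbb R^n$ equals $r(t)$ on $S_t$ and is zero elsewhere.

Every coordinate of $u(t)$ is the same function of the corresponding column of $X$. We therefore identify a function $f:\mathbb R^n\to\mathbb R$ with the vector in $\mathbb R^d$ of its values on the columns. For example, $\xi\mapsto\xi_i$ is identified with $x_i$. We write $\mathbb E_\xi$ for expectation over $\xi\sim\mathcal N(0,I_n)$.

A *window* $\boldsymbol\rho=(\rho_0,\dots,\rho_J)$ consists of batches $B_0,\dots,B_J$ and vectors $\rho_k$ supported on $B_k$. Its largest absolute entry, written $\|\boldsymbol\rho\|$, must be at most $R=n^{K+2}$. It is *disjoint* if its batches are pairwise disjoint. Set
$$\phi_{\boldsymbol\rho}(\xi)=\frac{\sum_{k=0}^J\mu_k\,\rho_k^\top\xi}{\sqrt{\sum_{k=0}^J\nu_k(\rho_k^\top\xi)^2}+1/\gamma}.$$
Let $\boldsymbol\rho(t)=(\rho(t),\dots,\rho(t-J))$ and $\phi_t=\phi_{\boldsymbol\rho(t)}$. Appendix A.1 shows that $u(t)-\phi_t$ is negligible for $t\ge J$. The algorithm itself keeps its full memory.

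#### 2.1.2 Closed Form Expressions for the Updates

We detect motion outside the span with Hermite polynomials. For $\tau=(l_0,\dots,l_K)\in[n]^{K+1}$ with distinct entries, let
$$\psi_\tau(\xi)=\xi_{l_0}\prod_{a=1}^K(\xi_{l_a}^2-1).$$
If an entry repeats, let $\psi_\tau=0$.

**Proposition 1.** *Let $\boldsymbol\rho$ be a disjoint window.*

*(i) For $i\in B_k$, we have $\mathbb E_\xi[\xi_i\phi_{\boldsymbol\rho}]=\mu_k\kappa_k\rho_{k,i}$, where $c/(\|\boldsymbol\rho\|+1/\gamma)\le\kappa_k\le\gamma$.*

*(ii) If $l_a\in B_{k+a}$ for $0\le a\le K$, then*
$$(-1)^K\,\mathrm{sign}(\rho_{k,l_0})\,\mathbb E_\xi[\psi_\tau\phi_{\boldsymbol\rho}]\ \ge\ \frac{c\,\mu_k|\rho_{k,l_0}|\prod_{a=1}^K\nu_{k+a}\,\rho_{k+a,l_a}^2}{(\|\boldsymbol\rho\|+1/\gamma)^{2K+1}} .$$

By (i), a visit to an example multiplies its residual by a factor in $[1-\gamma,1]$, up to a small error. By (ii), the visit also leaves a trace outside the span, in a direction determined by the examples drawn just before it.

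**Below the Threshold.** For $\gamma<2$, visits shrink the residuals, and the traces are summable.

**Theorem 1.** *Suppose Assumption 1 holds and $\gamma\le2-1/K$. With high probability, $w(t)$ converges to a point $w(\infty)$ with $Xw(\infty)=y$, and*
$$\sum_{t\ge0}\|w(t+1)-w(t)\|_2\le\frac{n\log^Cn}{\sqrt d}.$$
*In particular, $\mathcal R(w(\infty))=\mathcal R(w_{\rm mn})+o(1)$.*

**Above the Threshold.** We need two further facts. The first says that outside a subspace of small dimension, the updates have almost no predictable part.

**Proposition 2.** *With high probability over $X$, there is a subspace $V\subseteq\mathbb R^d$ of dimension at most $n^2+n$ that contains the row span and has the following property. Let $\Pi$ be the orthogonal projection onto $V^\perp$. If $\boldsymbol\rho$ is a random window whose batches are independent and uniform, and whose entries are arbitrary functions of these batches, then $\|\Pi\,\mathbb E\phi_{\boldsymbol\rho}\|_d\lesssim1/n$.*

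The second says that many steps leave a large trace.

**Definition 1.** A step $t\ge J$ is *clean* if $S_{t-J},\dots,S_{t+J}$ are pairwise disjoint. It is *marked* if it is clean and
$$|r_{i_{t-a}}(t-a)|\ge J^{-5}\big(\|\boldsymbol\rho(t)\|+1/\gamma\big)\qquad\text{for }0\le a\le K.$$

**Proposition 3.** *Let $\gamma\ge2+1/K$. With high probability, for every $T\in[nJ^3,nd]$, at least $T/J^C$ steps in $[J,T-J)$ are marked.*

Our main result follows from these.

**Theorem 2.** *Suppose Assumption 1 holds and $\gamma\ge2+1/K$. There is a constant $C$ such that, for each $T$ with $n\log^Cn\le T\le d\,n^{1-1/K}$, with high probability*
$$\|w_{(2)}(T)\|_2^2\ \ge\ \frac{\eta^2d\,T}{\log^Cn}.\tag{3}$$
*If also $T\ge n\log^Cn/(\eta d)$, then with high probability*
$$\|Xw(T)-y\|_\infty\le\eta d\log^Cn.\tag{4}$$

**Remark on Theorem 2.** Each step has squared length $O(\eta^2d)$. Up to logarithms, (3) is therefore as large as if all $T$ steps had full length, lay outside the span and were mutually orthogonal. At the end of the range, the ratio of (3) to the square of (4) is $n^{1-1/K}/\mathrm{polylog}(n)$, and $K$ can be any large constant.

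**Remark on Dynamics.** For $\gamma>2$, small residuals grow, while normalization by $\sqrt{v(t)}$ pulls large ones back. The method sustains its own gradient noise in this way. Random batching then sends the traces of Proposition 1(ii) in new directions.

The difficulty is that the residuals depend on the whole past, so they could steer the weights back. Proposition 2 and the triangle inequality exclude this only for $T\ll n^2$, where (3) is still below the square of (4). To go further, we show that the predictable part of an update essentially takes only $\exp(\tilde O(n))$ values. None of these is well aligned with a random walk that is spread over $d$ directions.

## 3 An Example

Shah et al. compare diagonal AdaGrad with a version projected onto the span of the data. The theorems show how large the analogous gap can be for Adam. Take $w^\star=0$, so that the labels are pure noise. By translation, this is the same as fine-tuning a perfect model on noisy labels. Set $\eta d=n^{-1/4}$ and $T=\lfloor dn^{3/4}\rfloor$. Then the following hold w.h.p.

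- With $\epsilon=\eta d/(1.99b)$, Adam converges to an interpolator with excess test error $o(1)$.
- With $\epsilon=\eta d/(2.01b)$, its mean squared training error at time $T$ is $\tilde O(n^{-1/2})$. Its test error is at least $n^{1/4}/\mathrm{polylog}(n)$.
- Projecting every update of the second run onto the span leaves all its residuals unchanged. The projected iterate is within $\tilde O(\eta d\sqrt{n/d})$ of $w_{\rm mn}$, so its excess test error is $o(1)$.

The last two runs have identical training curves. Finishing the second run with GD gives an exact interpolator, but leaves $w_{(2)}(T)$, and hence the lower bound on its test error, unchanged.

## 4 Conclusions

For mini-batch Adam, the step-size condition behind saturation of the out-of-span component is a sharp boundary. Below it, Adam generalizes like the minimum norm solution. Above it, the solution depends on the duration of training, through a component that the training loss cannot detect.

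The results are asymptotic, and the logarithmic exponents are large. They require isotropic Gaussian features, $d\ge n^{2+1/K}$, and a fixed batch size and averaging weights. We do not prove an upper bound matching (3). We also do not determine whether the growth continues beyond roughly $nd$ steps.

## A Supplementary Material

Throughout, $n$ is large. Let $\mathcal F_t$ be generated by the data and $S_0,\dots,S_{t-1}$, so that $r(t)$ is $\mathcal F_t$-measurable. Note that $n^{-K}/b\le\gamma\le n^K$ and $n/\sqrt d\le n^{-1/(2K)}$. We use three standard inequalities.

- *Matrix Chernoff* (Tropp, 2012). Let $Q$ be a sum of independent positive semidefinite $N\times N$ matrices, each of norm at most $B$. Then $\mathbb P(\|Q\|\ge x)\le N2^{-x/B}$ for $x\ge6\|\mathbb EQ\|$.
- *Self-normalized bound* (Bercu and Touati, 2008). A square-integrable martingale $M$ started at zero satisfies $\mathbb P(|M_T|\ge x,\ [M]_T+\langle M\rangle_T\le q)\le2e^{-x^2/(2q)}$. The brackets are its quadratic and predictable quadratic variations.
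- *Counting* (McDiarmid's inequality). Suppose a function of $\tilde O(n)$ independent batches changes by $O(J)$ when one batch changes. Then it is w.o.p. within $n^{2/3}$ of its mean.

### A.1 Preliminary Estimates

Cauchy–Schwarz gives $\|u(t)\|_\infty\le C$ and $|\phi_{\boldsymbol\rho}|\le C$. If $h,h'\ge1/\gamma$ and $|m'/h'|\le C$, then
$$|m/h-m'/h'|\le\gamma\big(|m-m'|+C|h-h'|\big).\tag{5}$$
The square root in $\phi_{\boldsymbol\rho}$ is a seminorm of the numbers $\rho_k^\top\xi$, so
$$|\phi_{\boldsymbol\rho}(\xi)-\phi_{\boldsymbol\rho'}(\xi)|\le C\gamma\|\xi\|_\infty\|\boldsymbol\rho-\boldsymbol\rho'\|.\tag{6}$$

**Lemma 1.** *With high probability the following hold.*

*(a) All entries of $X$ and $y$ are at most $J$ in absolute value, $\|XX^\top/d-I\|\le1/2$, and $\|y\|_1\le n$. At least $n/2$ labels satisfy $|y_i|\ge1/2$.*

*(b) For all windows $\boldsymbol\rho,\boldsymbol\rho'$ and every $p$ among the functions $\xi_i$ and $\psi_\tau$,*
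$$\big|\langle p,\phi_{\boldsymbol\rho}-\phi_{\boldsymbol\rho'}\rangle_d-\mathbb E_\xi[p(\phi_{\boldsymbol\rho}-\phi_{\boldsymbol\rho'})]\big|\lesssim d^{-1/2}\min\{1,\gamma\|\boldsymbol\rho-\boldsymbol\rho'\|\}.$$

*(c) For $\tau$ uniform on $[n]^{K+1}$ and all $z\in\mathbb R^d$, we have $\mathbb E_\tau\langle\psi_\tau,z\rangle_d^2\lesssim\|z\|_d^2/d$.*

*Proof.* Part (a) is standard, since the $y_i$ are i.i.d. $\mathcal N(0,1)$.

For (b), consider the functions $f=s\,p\,(\phi_{\boldsymbol\rho}-\phi_{\boldsymbol\rho'})\mathbf 1\{\|\xi\|_\infty\le J\}$, where $1/s=\min\{1,\gamma\|\boldsymbol\rho-\boldsymbol\rho'\|\}$. By (6), they are bounded by $\tilde O(1)$. There are $n^{O(J)}$ choices of $p$ and of the batches, and each leaves $O(J)$ real parameters, including $s$. After eliminating the two square roots, a condition $f(\xi)>x$ is a Boolean combination of $O(1)$ polynomial inequalities of degree $O(1)$ in these parameters.

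Warren's bound on sign patterns now shows that the class has pseudo-dimension $O(J\log n)$. Its empirical means are therefore w.h.p. uniformly within $\tilde O(d^{-1/2})$ of their expectations (see Anthony and Bartlett, 1999, for both facts). Removing the indicator changes the expectations negligibly.

For (c), let $\Psi(\xi)=(\psi_\tau(\xi))_\tau$. Two functions $\psi_\tau$ are orthogonal unless they coincide, so $\|\mathbb E_\xi\Psi\Psi^\top\|\le2^KK!$. Also $\|\Psi(\xi)\|_2^2\lesssim n^{K+1}$ when $\|\xi\|_\infty\le J$. Apply matrix Chernoff to the columns, with this truncation. The Gram matrix $(\langle\psi_\tau,\psi_{\tau'}\rangle_d)$ then has norm $\lesssim1+n^{K+1}/d$. Dividing by $n^{K+1}\ge d$ gives (c). ∎

From now on, fix data satisfying Lemma 1. By (2), each residual moves by at most $C$ per step. Hence $\|r(t)\|_\infty\le R$ for all $t\le2nd$. The estimates below hold as long as the residuals have stayed below $R$. Put
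$$a_t=\min\{1,\gamma\|\rho(t)\|_\infty\},\qquad \bar a_t=\sum_{k=0}^t\theta^{(k-J)_+/4}a_{t-k}\le CJ .$$

Let $t\ge J$. We have $\mu_k,\sqrt{\nu_k}\le C\theta^{k/2}$, and the bias corrections are $1-O(\theta^{J/2})$. So (5) gives
$$\|u(t)-\phi_t\|_\infty\le n^C\theta^{J/4}\bar a_t,$$
and the factor $n^C\theta^{J/4}$ is negligible. Together with (6) and Lemma 1(b), this yields $\|u(t)\|_\infty\lesssim\bar a_t$ and
$$r_i(t+1)=r_i(t)-\mathbb E_\xi[\xi_i\phi_t]+\tilde O(d^{-1/2})\,\bar a_t.\tag{7}$$
The expectation is $\lesssim\max_{k\le J}a_{t-k}$, and it vanishes if $i$ is outside the window. In particular,
$$|r_i(t+1)-r_i(t)|\lesssim d^{-1/2}\quad\text{if }i\notin S_{t-J}\cup\dots\cup S_t.\tag{8}$$
Bound (8) also holds for $t<J$. There $u(t)=(\sqrt{\bar\nu_t}/\bar\mu_t)\,\phi_{\boldsymbol\rho(t)/\sqrt{\bar\nu_t}}$, with the window padded by zeros.

### A.2 Proof of Proposition 1

Write $\rho_k=\|\rho_k\|_2e_k$, where $e_k$ is a unit vector supported on $B_k$. The variables $z_k=e_k^\top\xi$ are independent standard normals. Put $v=\sum_k\nu_k\|\rho_k\|_2^2z_k^2$ and $h=\sqrt v+1/\gamma$. For $i\in B_k$,
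$$\mathbb E[\xi_i\mid z]=e_{k,i}z_k,\qquad\mathbb E[\xi_i^2-1\mid z]=e_{k,i}^2(z_k^2-1).$$
Since $h$ is even in each $z_k$, only the $k$-th term of the numerator contributes to either expectation in the proposition.

This gives (i) with $\kappa_k=\mathbb E[z_k^2/h]\le\gamma$. Under the law tilted by a product of distinct factors $z_k^2$, the mean of $v$ is at most $3b\|\boldsymbol\rho\|^2$. Negative powers of $h$ are convex and decreasing in $v$, so Jensen's inequality gives the lower bound on $\kappa_k$.

For (ii), the function $v\mapsto1/h$ is completely monotone. Thus $1/h=\int e^{-sv}\pi(ds)$ for a finite positive measure $\pi$. Let $G_j(v)=\int s^je^{-sv}\pi(ds)$. Apply the identity $\mathbb E[(z^2-1)e^{-\alpha z^2}]=-2\alpha\mathbb E[z^2e^{-\alpha z^2}]$ to $z_{k+1},\dots,z_{k+K}$. This gives
$$\mathbb E_\xi[\psi_\tau\phi_{\boldsymbol\rho}]=(-2)^K\mu_k\rho_{k,l_0}\prod_{a=1}^K\big(\nu_{k+a}\rho_{k+a,l_a}^2\big)\ \mathbb E\Big[G_K(v)\prod_{a=0}^Kz_{k+a}^2\Big].$$
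We have $G_0=1/h$ and $G_1=1/(2\sqrt v\,h^2)\ge1/(2h^3)$. By Hölder's inequality, $G_K\ge G_1^K/G_0^{K-1}\ge2^{-K}h^{-2K-1}$. Jensen's inequality under the tilted law finishes the proof. ∎

We record one consequence. If $t$ is clean and $i\in S_t$, then
$$\sum_{s=t}^{t+J}\mathbb E_\xi[\xi_i\phi_s]=\lambda_tr_i(t),\qquad\text{where}\quad \frac c{\|\boldsymbol\rho(t)\|+1/\gamma}\le\lambda_t\le\gamma.\tag{9}$$
By (7), it follows that $r_i(t+J+1)=(1-\lambda_t)r_i(t)+\tilde O(d^{-1/2})$.

### A.3 Proof of Theorem 1

Let $T_*$ be the first time at which $\|r(t)\|_\infty>R/2$. Fix $T$, and put $T'=\min\{T,T_*+2J\}$. The residuals stay below $R$ until time $T'$, and $\{t<T'\}\in\mathcal F_{t-2J}$ for $t\ge2J$. Sums below run over $t<T'$. Let $\mathcal A=\mathbb E\sum a_t$. The first $2J$ and last $J$ steps contribute $\tilde O(1)$ to each estimate.

Call $t$ *crowded* if $S_{t-2J},\dots,S_{t+2J}$ are not pairwise disjoint. Since $\lambda_t\le2-1/K$, we have $|1-\lambda_t|\le1-c\lambda_t$. Follow each $|r_i|$ through time, using (9) on its clean visits and (7) elsewhere. Summing over $i$ and using $\sum\bar a_t\lesssim\sum a_t$, we obtain
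$$\|r(T')\|_1+c\sum_{t\text{ clean}}\lambda_t\|\rho(t)\|_\infty\le\|r(0)\|_1+\tilde O\Big(1+\sum_{t\text{ crowded}}a_t+\frac n{\sqrt d}\sum a_t\Big).\tag{10}$$

To take expectations, let $\hat a_t=\min\{1,\gamma\max_{i\in S_t}|r_i(t-2J)|\}$. The batch $S_t$ is independent of $\mathcal F_t$, so
$$\mathbb E\big[|a_t-\hat a_t|\mid\mathcal F_t\big]\le\frac{2b}n\|r(t)-r(t-2J)\|_1 .$$
By (7), this gives $\mathbb E\sum|a_t-\hat a_t|\lesssim(\mathcal A+1)/n$. Given $\mathcal F_{t-2J}$ and $S_t$, step $t$ is crowded with probability $\tilde O(1/n)$. Therefore $\mathbb E\sum_{\rm crowded}a_t\lesssim1+\mathcal A/n$.

Call $t$ *leading* if, among the batches $S_{t-J},\dots,S_t$, the last one maximizes $\max_{i\in S}|r_i(t-2J)|$. By exchangeability,
$$\mathbb E[\hat a_t\mathbf 1\{t\text{ leading}\}\mid\mathcal F_{t-2J}]\ge\frac{\mathbb E[\hat a_t\mid\mathcal F_{t-2J}]}{J+1}.$$
At a leading step, $\|\boldsymbol\rho(t)\|\le\|\rho(t)\|_\infty+CJ$. If the step is also clean, then (9) and $\gamma\le2$ give $\lambda_t\|\rho(t)\|_\infty\ge ca_t/J$. Steps that are not clean are crowded. Taking expectations in (10) now gives
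$$\mathbb E\|r(T')\|_1+cJ^{-2}\mathcal A\le\|r(0)\|_1+\tilde O(1)+\tilde O(n^{-1/(2K)})\mathcal A .$$

The last term is absorbed on the left, and $\|r(0)\|_1\le n/(\eta d)\le R/n$. If $T_*\le T$, then $\|r(T')\|_1\ge R/4$. Letting $T\to\infty$, we get
$$\mathbb P(T_*<\infty)=O(1/n),\qquad \mathbb E\Big[\mathbf 1\{T_*=\infty\}\sum_{t\ge0}a_t\Big]\lesssim \frac n{\eta d}.$$

On $\{T_*=\infty\}$, the path length is $\eta\sum\|u(t)\|_2\lesssim\eta\sqrt d\,(1+\sum a_t)$. Markov's inequality gives the stated bound, and so $w(t)$ converges. Finally, $a_t\to0$ and every example is drawn infinitely often, so the limit interpolates. ∎

### A.4 Proof of Proposition 2

Partition $\mathbb R$ into $n$ intervals of equal Gaussian measure, and let $I(x)$ be the interval containing $x$. Let $V$ be spanned by the vectors of the functions $\xi_i$ and $\mathbf 1\{\xi_i\in I\}$, over all $i$ and all these intervals $I$. For a window whose batches have union $W$, put
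$$f_{\boldsymbol\rho}=\phi_{\boldsymbol\rho}-\sum_{i\in W}\mathbb E_\xi[\phi_{\boldsymbol\rho}\mid I(\xi_i)].$$
Then $\Pi f_{\boldsymbol\rho}=\Pi\phi_{\boldsymbol\rho}$ and $|f_{\boldsymbol\rho}|\lesssim1$. Since $\phi_{\boldsymbol\rho}$ is odd, $\mathbb E_\xi f_{\boldsymbol\rho}=0$.

*The Gaussian norm.* Regard $\phi_{\boldsymbol\rho}$ as a function of one coordinate $\xi_i$. It takes almost every value at most twice, because each level set solves a quadratic equation after squaring. Its total variation is therefore at most $C$, and the same holds for $\mathbb E_\xi[\phi_{\boldsymbol\rho}\mid\xi_i]$. Summing the squared oscillations over the $n$ intervals gives
$$\mathbb E_\xi\big(\mathbb E_\xi[f_{\boldsymbol\rho}\mid\xi_i]\big)^2\le C/n .$$

Let $F=\mathbb Ef_{\boldsymbol\rho}$ be an average as in the proposition. Take an independent copy $\boldsymbol\rho'$, with index set $W'$. The quantity $\mathbb E_\xi[f_{\boldsymbol\rho}f_{\boldsymbol\rho'}]$ is zero if $W\cap W'$ is empty, at most $C/n$ if it has one element, and $\tilde O(1)$ otherwise. The last two cases have probabilities $\tilde O(1/n)$ and $\tilde O(1/n^2)$. Hence $\mathbb E_\xi F^2\lesssim n^{-2}$.

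*The empirical norm.* We use the chaining argument of Rudelson and Vershynin (2008). By (6), rounding window entries to multiples of $n^{-K-2}$ costs at most $1/n$. The rounded windows give a dictionary of $\exp(\tilde O(1))$ functions $f_{\boldsymbol\rho}$. The corresponding averages $F$ form a class in its convex hull, and this class does not depend on $X$. Let $\varrho=\sup_F\|F\|_d$.

By Hoeffding's inequality, each $F$ is within $s$, on all $d$ columns, of an average of $\tilde O(s^{-2})$ dictionary elements. So the class has log covering number $\tilde O(s^{-2})$ in $\ell_\infty^d$.

Let $\varepsilon_j$ be independent random signs. The process $\frac1d\sum_j\varepsilon_jF_j^2$ has sub-Gaussian increments in the metric $2\varrho\,d^{-1/2}\|F-F'\|_\infty$. Symmetrization and Dudley's integral, cut off at $s=1/d$, give
$$\mathbb E\varrho^2\lesssim n^{-2}+d^{-1/2}\,\mathbb E\varrho+d^{-1}.$$
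Hence $\mathbb E\varrho^2\lesssim n^{-2}$. Markov's inequality finishes the proof, at the cost of one more factor of $J$. ∎

### A.5 Proof of Proposition 3

Small residuals are unstable when $\gamma>2$. However, the errors in (8) caused by a few large residuals could conceivably keep all the others small. We exclude this with the idea behind the data-rate theorems of control theory (Nair and Evans, 2004; Tatikonda and Mitter, 2004): stabilizing many unstable modes requires many bits.

Put $L_0=\lfloor n/J\rfloor$. A *history* is a sequence of $J+s$ batches with observations bounded by $R$, where $0\le s\le L_0$. Its *displacement* $Y$ is the sum of $\phi_{\boldsymbol\rho}$ over its $s$ consecutive windows.

**Lemma 2.** *Fix $A>0$. With high probability over $X$, the following holds for any two histories, with displacements $Y$ and $Y'$. Suppose one of the last $s$ steps of the first history has $\|\rho\|_\infty\ge n^{-A}$, and its batch is disjoint from all other batches of both histories. Then $|\langle x_i,Y-Y'\rangle_d|\ge n^{-A-2K-4}$ for at least $3n/4$ indices $i$.*

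*Proof.* By (6), it suffices to treat observations on a grid of mesh $n^{-A-4K-10}$, provided we keep a constant factor of slack. There are $\exp(O(L_0\log n))=e^{o(n)}$ such pairs of histories. Fix one.

Flip the signs of $\xi$ on the distinguished batch. This leaves $Y'$ and all denominators unchanged. It changes $Y(\xi)$ by at least $2\mu_0|\rho^\top\xi|/(bR\|\xi\|_\infty+1/\gamma)$. Since the flip preserves the law of $\xi$,
$$\mathbb P_\xi\big(|Y(\xi)-Y'(\xi)|\ge n^{-A-K-3}\big)\ge1/4 .$$
So $\|Y-Y'\|_2\ge n^{-A-K-3}$, except with probability $(3/4)^d$.

The vector $Y-Y'$ depends on $o(n)$ rows of $X$. Given these rows, the numbers $\langle x_i,Y-Y'\rangle_d$ for the other rows are independent centered Gaussians with standard deviation at least $n^{-A-2K-3}$. Each exceeds a tenth of that bound in absolute value with probability above $0.9$. Thus at least $3n/4$ of them do, except with probability $e^{-cn}$. A union bound finishes the proof. ∎

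Fix data satisfying Lemma 2 for $A=1$ and for $A=2K+6$. Call a time $t$ *active* if at least $n/J^{16}$ residuals satisfy $|r_i(t)|\ge J^{-4}$. Time $J$ is active, by Lemma 1(a), (8) and $\eta d\le1$.

A step of an interval $[s,s')$ is *isolated* in that interval if its batch is disjoint from all other batches in $[s-J,s')$. Suppose the interval has length $L$, where $J\le L=\tilde O(n)$. By the counting inequality, given $\mathcal F_s$, w.o.p. all but $O(L^2/n+n^{2/3})$ of its steps are isolated, and all but $O(n^{2/3})$ are clean.

**Lemma 3.** *If $t_0\in[J,nd]$ is active, then given $\mathcal F_{t_0}$, w.o.p. there is an active time in $[t_0+L_0,\ t_0+2nJ^2]$.*

*Proof.* Put $t_1=t_0+L_0$ and $t_2=t_1+nJ^2$. Call the sequence of batches in $[t_0,t_1)$ the *seed*.

**Step 1: the vector $r(t_1)$ is spread out.** Let $H$ be the set of examples with $|r_i(t_0)|\ge J^{-4}$. A step $t$ is isolated in $[t_0,t_1)$ and has $i_t\in H$ with probability at least $J^{-16}/2$. By the counting inequality, w.o.p. every $n^{3/4}$ consecutive steps of the seed contain such a step. By (8), its observation has an entry exceeding $1/n$ in absolute value.

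Call a time *dead* if fewer than $3n/8$ residuals exceed $n^{-2K-6}$ in absolute value. Take two times in $[t_0,t_1)$ that are more than $n^{3/4}$ apart. Apply Lemma 2, with $A=1$ and $Y'=0$, to the history between them. At least $3n/4$ residuals differ by at least $n^{-2K-5}/2$ between the two times, so they cannot both be dead. There are therefore $O(n^{3/4})$ dead times in the seed.

At any other time, $|r_{i_t}(t)|>n^{-2K-6}$ with conditional probability at least $3/8$. Call the seed *good* if at least $L_0/4$ of its steps are isolated and satisfy this inequality. By Azuma's inequality, the seed is good w.o.p.

Put $\delta=n^{-4K-11}$. Suppose two good seeds lead to vectors $r(t_1)$ within $\delta$ of each other in $\ell_\infty$. By Lemma 2 with $A=2K+6$, each of the $L_0/4$ distinguished batches of the first seed meets a batch of the second. Fix the second seed. A random batch meets one of its batches with probability at most $b^2/J$. So any set of good seeds whose vectors $r(t_1)$ have diameter at most $\delta$ has probability at most
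$$2^{L_0}(b^2/J)^{L_0/4}\le e^{-L_0}.\tag{11}$$

**Step 2: many later steps are loud.** Call $t$ *loud* if $\|\rho(t)\|_\infty>J^{-3}/\gamma$. We claim that w.o.p. the interval $[t_1,t_2)$ contains at least $n/J^3$ loud steps.

Fix the batches in $[t_1,t_2)$, which are independent of the seed. Outside a negligible event, each example appears in every $nJ$ consecutive steps, and only $O(n^{2/3})$ steps in $[t_1+J,t_2-J)$ fail to be clean.

Consider a good seed that produces fewer than $n/J^3$ loud steps. A step in $[t_1-J,t_2)$ is *recorded* if it lies outside $[t_1+J,t_2-J)$, or is not clean, or is within distance $J$ of a loud step. The *transcript* of the seed consists of:

- the set of loud steps in $[t_1,t_2)$;
- the last $J$ batches of the seed;
- the recorded observations, rounded to precision $\delta'=\delta n^{-K-2}$.

There are $O(n/J^2)$ recorded steps. The number of transcripts is thus $\exp(O(n\log n/J^2))=e^{o(L_0)}$. By (11), the claim follows if the transcript determines $r(t_1)$ to within $\delta$.

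Take two seeds with the same transcript, and write $\Delta$ for differences between the two runs. The runs use the same batches from time $t_1-J$ on. Let
$$E_p=\max\{\|\Delta\rho(t)\|_\infty:\ t_1-J\le t<t_1+pnJ\},\qquad 1\le p\le J.$$

We first linearize $\phi_{\boldsymbol\rho}$. Let $\alpha_k=\rho_k^\top\xi$, and let $h$ be the denominator of $\phi_{\boldsymbol\rho}$. Then
$$\phi_{\boldsymbol\rho}-\gamma\sum_k\mu_k\alpha_k=(1/h-\gamma)\sum_k\mu_k\alpha_k .$$
On the set $\|\alpha\|_\infty\le B$, the right side is $2\gamma^2B$-Lipschitz in $\|\alpha\|_\infty$. So for two windows with the same batches and no loud step,
$$\Big|\mathbb E_\xi[\xi_i\Delta\phi]-\gamma\sum_k\mu_k\Delta\rho_{k,i}\Big|\le\gamma J^{-2}\|\Delta\boldsymbol\rho\|.\tag{12}$$
Here we used that the maximum of $O(J)$ standard normals has third absolute moment $o(J)$.

Let $p<J$, let $t<t_1+pnJ$ be unrecorded, and let $i\in S_t$. The next visit to $i$ occurs at a time $t^+\in(t+J,t+nJ]$. Sum (2) from $t$ to $t^+-1$. Use Lemma 1(b) throughout, and (12) on the first $J+1$ steps. The later expectations vanish. Up to a negligible term,
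$$\Delta r_i(t^+)=(1-\gamma)\Delta r_i(t)+o(1)\,\gamma E_{p+1}.$$

Now $|\Delta r_i(t^+)|\le E_{p+1}$ and $\gamma-1\ge1+1/K$. Hence $|\Delta r_i(t)|\le(1-c)E_{p+1}$, up to a negligible term. Recorded observations differ by at most $\delta'$. Thus
$$E_p\le\max\{\delta',\ (1-c)E_{p+1}+\text{negligible}\}.$$
Iterating down from $E_J\le2R$ gives $E_1\le2\delta'$.

Every example is observed in $[t_1,t_1+nJ)$. Going back from that observation to time $t_1$, using (2) and (6), gives $\|\Delta r(t_1)\|_\infty\lesssim n\gamma\delta'$. This is less than $\delta$, which proves the claim.

**Step 3: loud steps produce an active time.** Call $t$ *dominant* if it is loud and $\|\boldsymbol\rho(t)\|\le2\|\rho(t)\|_\infty$. From a loud step that is not dominant, we can move back at most $J$ steps and double the size of the observation. This can happen only $O(\log n)$ times. So every loud step has a dominant step at most $J^2$ steps earlier, and $[t_1,t_2)$ contains at least $n/(2J^5)$ dominant steps.

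Split $[t_1,t_2)$ into $J^{10}$ intervals of length about $n/J^8$. One of them contains $n/(2J^{15})$ dominant steps. In each interval, w.o.p. only $O(n/J^{16})$ steps are not isolated, not clean, or among the last $J$. So at least $n/(3J^{15})$ of these dominant steps have none of those defects.

For each such step, let $i$ index the largest entry of its observation. These examples are distinct. By (8) and (9), $r_i$ changes by at least $cJ^{-3}$ between the two ends of the interval. At one of the ends, at least $n/(6J^{15})$ residuals therefore exceed $J^{-4}$ in absolute value. That time is active. ∎

*Proof of Proposition 3.* By Lemma 3 and a union bound, w.o.p. there is a sequence of active times running from $J$ past $nd$, with gaps between $L_0$ and $2nJ^2$. It suffices to show that, given an active time $t_0$, w.o.p. at least $n/J^C$ of the next $L_0$ steps are marked.

Let $H$ consist of the $\lceil n/J^{16}\rceil$ examples with the largest values of $|r_i(t_0)|$. These values lie in $[J^{-4},R]$. So there are $\ell\ge J^{-4}$ and $U\subseteq H$, with $|U|\ge n/J^{17}$, such that $|r_i(t_0)|\in[\ell,2\ell]$ on $U$. Outside $H$, all values are at most $2\ell$.

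Let $L=\lfloor n/J^{17K+19}\rfloor$. Call $t\in[t_0+J,t_0+L)$ a *candidate* if $i_t,\dots,i_{t-K}\in U$ and no other entry of its window lies in $H$. By the counting inequality, w.o.p. there are at least $LJ^{-17K-17}/2$ candidates.

Discard the candidates that are not clean, and those whose window contains a step that is not isolated in $[t_0,t_0+L)$. This removes $O(JL^2/n)=O(LJ^{-17K-18})$ of them w.o.p. For each remaining candidate, (8) shows that every observation in its window is within $o(\ell)$ of the corresponding residual at time $t_0$. Hence $\|\boldsymbol\rho(t)\|\le3\ell$, and the $K+1$ observations in Definition 1 are at least $\ell/2$ in absolute value. The candidate is marked. ∎

### A.6 Proof of Theorem 2

Fix data for which Lemmas 1 and 2 and Proposition 2 hold.

**In-span Component.** Divide the time from $J$ to $nd$ into blocks of length $nJ^5$. By Chernoff's bound, w.o.p. each example is drawn between $J^5/2$ and $2bJ^5$ times in each block.

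Moreover, w.o.p. only $O(J^2)$ of its visits in a block are not clean or lie within $J$ of the ends. To see this, note that a step draws a given example and fails to be clean with probability $\tilde O(n^{-2})$. These events are independent along each residue class modulo $2J+1$. The chance of $J$ occurrences in one class is at most $1/J!$.

By (8), every residual then moves by $O(J^6)$ within a block. Suppose $Q=\|r\|_\infty\ge J^7$ at the start of a block, and take $i$ with $|r_i|\ge Q/2$. This residual keeps its sign throughout the block. By (9), each clean visit moves it towards zero by at least $c$. Its total decrease is at least $cJ^5-O(J^3)\ge1$. The other residuals end below $Q-1$ as well.

So $\|r\|_\infty$ falls by at least one per block until it is below $J^7$, and it stays below $2J^7$ from then on. Since $\|r(J)\|_\infty\le CJ/(\eta d)$, this proves (4).

**Out-of-span Component.** We build a test vector in the range of $\Pi$ that has norm $\tilde O(\sqrt T)$ and inner product at least $T/J^C$ with the sum of the updates. All sums run over $[J,T)$. Define
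$$\tau_t=(i_t,\dots,i_{t-K}),\qquad q_t=(-1)^K\mathrm{sign}(r_{i_t}(t))\,\psi_{\tau_t},$$
$$\Delta_t=\Pi\big(q_t-\mathbb E[q_t\mid\mathcal F_t]\big),\qquad M=\sum_t\Delta_t .$$
The $\Delta_t$ are martingale differences with $\|\Delta_t\|_d\lesssim1$. So $\mathbb E\|M\|_d^2\lesssim T$, and the same bound holds for the partial sums.

Split $\phi_s=A_s+N_s$, where $A_s=\mathbb E[\phi_s\mid\mathcal F_{s-J}]$. Given $\mathcal F_{s-J}$, the window $\boldsymbol\rho(s)$ has the form required by Proposition 2. Hence
$$\|\Pi A_s\|_d\lesssim1/n.\tag{13}$$

*Step 1: the predictable parts cannot align with $M$.* Label a possible past at time $s-J$ by $s$, the vector $r(s-J)$, and the batches and observations of the preceding $J^2$ steps. Round all real numbers to precision $e^{-J^2}$. There are $\exp(\tilde O(n))$ labels.

Continue two pasts with the same label by the same batches. By (5) and the decay of the weights, their first updates differ by $e^{-cJ^2}$. The discrepancy grows by a factor of at most $n^C$ per step. It is still negligible after $J$ steps, because $J\log n=o(J^2)$.

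Choose one past for each label. This gives a nonrandom set $\mathcal N$ of $\exp(\tilde O(n))$ vectors, each satisfying (13). Every possible value of $\Pi A_s$ is at negligible distance from $\mathcal N$.

Next, for any $z\in\mathbb R^d$, the two quadratic variations of $\langle z,M\rangle_d$ add up to at most
$$2\sum_t\langle\Pi z,\psi_{\tau_t}\rangle_d^2+3\sum_t\mathbb E\big[\langle\Pi z,\psi_{\tau_t}\rangle_d^2\mid\mathcal F_t\big].\tag{14}$$
Each summand is a positive semidefinite form in $z$ that depends only on $i_{t-K},\dots,i_t$. With respect to $\|\cdot\|_d$, it has norm $\tilde O(1)$, and its mean has norm $\tilde O(1/d)$ by Lemma 1(c). Apply matrix Chernoff to each residue class modulo $K+1$. It follows that w.o.p. (14) is $\lesssim(1+T/d)\|z\|_d^2$ for all $z$ at once.

The self-normalized bound and a union bound over $\mathcal N$ now give, w.o.p.,
$$\max_s|\langle A_s,M\rangle_d|\lesssim\sqrt n\cdot\frac1n\cdot\sqrt{1+\frac Td}=\sqrt{\frac1n+\frac T{nd}}\lesssim n^{-1/(2K)}.$$
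Consequently,
$$\Big|\sum_s\langle A_s,M\rangle_d\Big|\lesssim Tn^{-1/(2K)}.\tag{15}$$

*Step 2: distant pairs contribute little.* Write $\sum_{s,t}\langle N_s,\Delta_t\rangle_d=\Sigma_1+\Sigma_2+\Sigma_3$. The three sums are over $s<t$, over $s>t+J$, and over $t\le s\le t+J$.

The sum $\Sigma_1$ is a martingale in $t$, so
$$\mathbb E\Sigma_1^2\le\sum_t\mathbb E\Big\langle\Pi\sum_{s<t}N_s,\ \psi_{\tau_t}\Big\rangle_d^2 .$$
The vector $\sum_{s<t-K}N_s$ is independent of $\tau_t$. Its mean squared norm is $O(JT)$, because terms more than $J$ apart are uncorrelated. The other $K$ terms are bounded. Lemma 1(c) gives $\mathbb E\Sigma_1^2\lesssim T(1+T/d)\lesssim T^2/n$.

For $\Sigma_2$, let $z$ be an $\mathcal F_{s-J}$-measurable vector in the range of $\Pi$. Since $\phi_{-\boldsymbol\rho}=-\phi_{\boldsymbol\rho}$, Proposition 2 also applies to $\mathrm{sign}(\langle\phi_s,z\rangle_d)\,\phi_s$. Therefore
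$$\mathbb E\big[|\langle\phi_s,z\rangle_d|\mid\mathcal F_{s-J}\big]\lesssim\frac{\|z\|_d}n,\qquad\text{and so}\qquad\mathbb E\big[\langle N_s,z\rangle_d^2\mid\mathcal F_{s-J}\big]\lesssim\frac{\|z\|_d^2}n .$$
Take $z=\sum_{t<s-J}\Delta_t$. The terms $\langle N_s,z\rangle_d$ have mean zero, and terms more than $J$ apart are uncorrelated. Thus $\mathbb E\Sigma_2^2\lesssim T^2/n$.

*Step 3: nearby pairs contribute a positive amount.* We make three replacements in $\Sigma_3$.

- Replace $N_s$ by $\phi_s$. By (13), this costs $\tilde O(1/n)$ per term.
- Drop $\mathbb E[q_t\mid\mathcal F_t]$. This vector is the coordinatewise product of a vector with entries $\tilde O(1)$ and a vector $\frac1n\sum_i\varepsilon_ix_i$, where $|\varepsilon_i|\le1$. By Lemma 1(a), its norm is $\tilde O(n^{-1/2})$.
- Drop $\Pi$. Summing Lemma 1(c) over an orthonormal basis of $V$ gives $\mathbb E\|(I-\Pi)\psi_{\tau_t}\|_d^2\lesssim n^2/d\le n^{-1/K}$.

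By Lemma 1(b), we may then replace $\langle\phi_s,q_t\rangle_d$ by $\mathbb E_\xi[\phi_sq_t]$. We may also discard the last $J$ values of $t$ and those that are not clean, whose expected number is $\tilde O(T/n)$. Hence
$$\Sigma_3=\sum_{\substack{t<T-J\\ t\text{ clean}}}\ \sum_{s=t}^{t+J}\mathbb E_\xi[\phi_sq_t]+\mathcal E,\qquad\mathbb E|\mathcal E|\lesssim Tn^{-1/(2K)} .$$

If $s-t>J-K$, the term is zero, because $i_{t-K}$ has left the window. Every other term is nonnegative by Proposition 1(ii). If $t$ is marked, the term with $s=t$ is at least $cJ^{-5(2K+1)}$. By Proposition 3, the double sum is at least $T/J^C$ w.h.p.

*Conclusion.* By (15) and Markov's inequality, the error terms together are at most $Tn^{-1/(4K)}$ w.h.p. Also $\|M\|_d\lesssim\sqrt T$ w.h.p. Since $M$ lies in the range of $\Pi$,
$$\Big\|\Pi\sum_s\phi_s\Big\|_d\ \ge\ \frac{\langle\sum_s\phi_s,M\rangle_d}{\|M\|_d}\ \ge\ \frac{\sqrt T}{J^C}.$$
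The first $J$ updates and the differences $u(s)-\phi_s$ contribute $O(J)$, which is of smaller order. Finally, $V$ contains the row span, so
$$\|w_{(2)}(T)\|_2^2\ \ge\ \|\Pi w(T)\|_2^2=\eta^2d\,\Big\|\Pi\sum_{s=0}^{T-1}u(s)\Big\|_d^2\ \ge\ \frac{\eta^2d\,T}{\log^Cn}.$$
This proves (3). ∎
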